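\documentclass[reqno]{amsart}
\usepackage{amssymb}
\usepackage{hyperref}

\def\N{{\mathbb{N}}}
\def\R{{\mathbb{R}}}
\def\PP{{\mathbb{P}}}
\def\BB{{\mathbb{B}}}
\def\cont{{\mathfrak{c}}}
\DeclareMathOperator{\Add}{Add}
\newcommand{\bv}[1]{[\![#1]\!]}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title[Duality without separability]{Monge-Kantorovich duality without separability: the Kantorovich-Rubinstein theorem on $\ell^\infty$ is independent of ZFC}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}


\begin{abstract}
We show that the Kantorovich-Rubinstein theorem for Borel probability measures on $\ell^\infty$ is independent of ZFC, provided that a measurable cardinal is consistent. This proviso is necessary. In one model, duality and the triangle inequality for Wasserstein distances fail on every Banach space of density at least the continuum. In another, where $\ell^\infty$ also carries non-separable measures, duality holds on all complete metric spaces. By contrast, duality with finitely additive plans, and the existence of continuous optimal potentials for bounded equicontinuous costs, hold in ZFC for all Baire measures.
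\end{abstract}
\maketitle

\tableofcontents

\section{Introduction}

Let $\mu$ and $\nu$ be Borel probability measures on metric spaces $X$ and $Y$, and let $c:X\times Y\to\R$ be bounded and continuous. Write $\Pi(\mu,\nu)$ for the set of transport plans, by which we mean Borel probability measures on $X\times Y$ with marginals $\mu$ and $\nu$. The two problems of Kantorovich are
\begin{align*}
{\bf (KP)}\qquad v_{\min}{\bf (KP)}&:=\inf\left\{\int c\,d\gamma:\gamma\in\Pi(\mu,\nu)\right\},\\
{\bf (DP)}\qquad v_{\max}{\bf (DP)}&:=\sup\left\{\int\phi\,d\mu+\int\psi\,d\nu:\phi\oplus\psi\leq c\right\},
\end{align*}
where $\phi\in C_b(X)$, $\psi\in C_b(Y)$ and $\phi\oplus\psi(x,y)=\phi(x)+\psi(y)$. Duality is the equality of the two values. Its best known instance, with $X=Y$ and the distance $d$ as cost, is the Kantorovich-Rubinstein formula
$$
{\bf (KR)}\qquad W_1(\mu,\nu)=\sup\left\{\int f\,d\mu-\int f\,d\nu: f\textnormal{ is $1$-Lipschitz}\right\},
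$$
where $W_p(\mu,\nu):=\inf\{\|d\|_{L^p(\gamma)}:\gamma\in\Pi(\mu,\nu)\}$. We say that {\bf (KR)} \emph{holds on $X$} if it is true for all Borel probability measures carried by a bounded subset of $X$.

For the theory on Polish spaces, see C. Villani \cite{Villani}. The formula {\bf (KR)} holds on separable metric spaces \cite[Theorem 11.8.2]{Dudley}, and for tight measures on any metric space (H. G. Kellerer \cite{Kel85}, D. A. Edwards \cite{Edwards}). P. Rigo \cite{Rigo} proved duality for continuous costs when only one marginal is separable. D. Ramachandran and L. R\"uschendorf \cite{RR} need no topology and assume that one marginal is perfect. However, their cost must be measurable for the product $\sigma$-algebra, and the distance of a non-separable space need not be. The results of \cite{BPR13} on non-separable laws make the same measurability assumption.

M. Bachir \cite{Bachir} recently treated separable Baire measures on completely regular spaces. He replaces $\Pi(\mu,\nu)$ by the set $\Gamma(\mu,\nu)$ of finitely additive plans, that is, of positive linear functionals on $C_b(X\times Y)$ with the given marginals, and considers
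$$
{\bf (OP)}\qquad v_{\min}{\bf (OP)}:=\inf\{\gamma(c):\gamma\in\Gamma(\mu,\nu)\}.
$$
For bounded costs with an equicontinuity property $(H)$, he proves that {\bf (DP)} and {\bf (OP)} have solutions and the same value.

\vskip3mm
\paragraph{\bf The question} Is separability really needed? It is consistent with ZFC that all Borel probability measures on metric spaces are separable, so ZFC provides no counterexample to {\bf (KR)}. This does not tell us whether {\bf (KR)} is a theorem, as it would be if the hypothesis of separability were only a convenience of the known proofs. Nor does it tell us whether a counterexample appears as soon as non-separable measures exist. We show that neither is the case. The results are the following.

$1.$ For {\bf (DP)} and {\bf (OP)}, separability can be removed in ZFC (Theorem~\ref{thmZFC}).

$2.$ Starting from one measurable cardinal, we construct a model in which {\bf (KR)} fails on every Banach space of density at least $\cont=2^{\aleph_0}$, for instance on $\ell^\infty$, $L^\infty[0,1]$ and $\ell^2(\R)$. For each $\varepsilon>0$ there are two measures which are sent to the same measure by a map moving points by at most $\varepsilon$, although every plan between them moves almost all the mass by at least $1$ (Theorem~\ref{thmgap}). Strassen's theorem and the triangle inequality for $W_p$ fail as well (Corollary~\ref{corgap}).

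$3.$ In Solovay's model for a real-valued measurable continuum, built over $L[U]$, the duality between {\bf (DP)} and {\bf (KP)} holds for all Borel probability measures on all complete metric spaces and all bounded costs with the property $(H)$ (Theorem~\ref{thmpos}).

$4.$ Consequently, the failure of {\bf (KR)} on $\ell^\infty$ is equiconsistent with a measurable cardinal, and {\bf (KR)} on $\ell^\infty$ remains undecided even when $\cont$ is assumed to be real-valued measurable (Theorem~\ref{thmind}).

\vskip3mm
\paragraph{\bf About the proofs} Take two disjoint subsets of $\{0,1\}^{\N}$ of outer measure one. Their trace measures can be coupled so that any prescribed finite number of digits agree, but not so that all digits agree. This is the familiar reason why the gluing lemma fails for non-perfect measures (see \cite{BPR15}). It creates no duality gap, since a long agreement is almost as cheap as a complete one.

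We reproduce this picture in the fibres of a map into a discrete space, with sequences of length $\alpha^+$ in the fibre over $\alpha$. If a plan kept some mass inside the fibres, the first place where the two sequences differ would exceed every function of $\alpha$. Jensen's square principle forbids this, by an adaptation of Solovay's argument that squares fail above a strongly compact cardinal \cite{Sol74}. The mass must therefore change fibre, and this has a fixed price. The two measures come from two liftings of one iterated ultrapower, a method which goes back to K. Kunen and J. Paris \cite{KP}. The forcing is a variant of Woodin's fast function forcing (see \cite{Hamkins}). Couplings of ultrafilters are studied, under the name of amalgamations, in \cite{Gol2}.

For the positive result, we discretize the spaces at all scales. Kunen's description of the ultrafilters of $L[U]$ allows us to label the cells by finite increasing sequences of ordinals. We solve the problem at the coarsest scale and then glue the finer scales conditionally independently. No compactness is available for the passage to the limit. Countable additivity comes instead from the fact that the labels can be merged into a well-order.

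\vskip3mm
Section~\ref{S1} collects the known results that we use. Section~\ref{S2} deals with {\bf (DP)} and {\bf (OP)}. The counterexample is constructed in Section~\ref{S3} and the positive result is proved in Section~\ref{S4}. Section~\ref{S5} contains the independence statements and an example which needs no forcing.

\section{Definitions and known results}\label{S1}

Our general references are \cite{Bog} for measure theory and \cite{Jech,Cummings} for set theory. The image of a measure or of an ultrafilter under a map $f$ is denoted by means of $f_\#$.

\subsection{Measures and costs}\

{\bf 1. (Total measures)} A \emph{total measure} on a set $I$ is a finite, non-negative, countably additive measure defined on all subsets of $I$. Two-valued total probabilities are identified with countably complete ultrafilters. Under the continuum hypothesis CH, no total probability on $[0,1]$ vanishes on points. Hence, under CH, every total measure is a countable combination of countably complete ultrafilters (see \cite[Chapter 10]{Jech}). If some total probability vanishes on points, then there is an inner model with a measurable cardinal \cite{Sol71}.

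{\bf 2. (Separable measures)} A Borel probability measure on a metric space $X$ is \emph{separable} if it is carried by a separable subset. If $X$ carries a non-separable one, then a set of cardinality at most $|X|$ carries a total probability vanishing on points \cite{MS}.

{\bf 3. (Normal measures)} Let $\kappa$ be a regular uncountable cardinal. We call a total measure on $\kappa$ \emph{normal} if it vanishes on bounded sets and if every function $f$ with $f(\alpha)<\alpha$ a.e.\ takes only countably many values outside a null set. Normal ultrafilters have this property, and it passes to smaller measures.

{\bf 4. (Squares)} For an infinite ordinal $\alpha$, let $\alpha^+$ be the least cardinal above $\alpha$. The principle $\square_\alpha$ asserts that there are closed unbounded sets $C^\alpha_\delta\subseteq\delta$, for limit $\delta<\alpha^+$, of order type at most $\alpha$, such that $C^\alpha_\beta=C^\alpha_\delta\cap\beta$ whenever $\beta<\delta$ is a limit point of $C^\alpha_\delta$.

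{\bf 5. (The property $(H)$)} For a bounded function $c$ on $X\times Y$, put
$$\overline d_c(x,x'):=\sup_y|c(x,y)-c(x',y)|,\qquad \underline d_c(y,y'):=\sup_x|c(x,y)-c(x,y')|.$$
Following \cite{Bachir}, $c$ has the property $(H)$ if these two pseudometrics are continuous. Bounded uniformly continuous costs have it. We use the transforms $\phi^c(y):=\inf_x\{c(x,y)-\phi(x)\}$ and $\psi^{\bar c}(x):=\inf_y\{c(x,y)-\psi(y)\}$, which are $1$-Lipschitz for $\underline d_c$ and $\overline d_c$ respectively.

\subsection{Powers of a normal ultrafilter}\label{SU}

Let $U$ be a normal ultrafilter on a measurable cardinal $\kappa$. For a linear order $L$ and $B\subseteq\kappa$, let $[B]^L$ be the set of strictly increasing maps $L\to B$.

{\bf (U1)} For finite $L$, the sets $[B]^L$, $B\in U$, generate a $\kappa$-complete ultrafilter $U^L$, the Fubini power of $U$ (Rowbottom's theorem). If an ordinal $f(z)$ is a.e.\ smaller than a given coordinate of $z$, then it is a.e.\ a function of the preceding coordinates.

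{\bf (U2)} If $f_\#U^{L'}=U^L$, then $f$ is a.e.\ the restriction map associated with an order embedding of $L$ into $L'$. Indeed, suppose that a component of $f$ is not a.e.\ a coordinate. By (U1), it is a.e.\ a function $g$ of the coordinates lying below it. Its value is then a.e.\ not closed under $g$, whereas the ordinals closed under $g$ form a member of $U$.

{\bf (U3)} (See \cite{Kunen} or \cite[Chapter 19]{Jech}.) Let $j_n:V\to M_n$ be the ultrapower by $U^n$, and put $\kappa_0=\kappa$ and $\kappa_n=j_n(\kappa)$. The model $M_n$ is closed under $\kappa$-sequences. Its elements are the $j_n(F)(\kappa_0,\dots,\kappa_{n-1})$ with $F\in V$. Omitting the middle coordinate gives an elementary embedding
$$k:M_2\to M_3,\qquad k\bigl(j_2(F)(\kappa_0,\kappa_1)\bigr)=j_3(F)(\kappa_0,\kappa_2),$$
with $k\circ j_2=j_3$ and $k(\kappa_1)=\kappa_2$. The ordinal $\kappa_1$ is inaccessible in $M_2$. Every element of $M_2$ of rank less than $\kappa_1$ is fixed by $k$ and has the form $j_2(u)(\kappa)$ with $u\in V$.

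{\bf (U4)} Suppose that $V=L[U]$. Then GCH holds \cite{Silver}, and $\square_\alpha$ holds for every infinite cardinal $\alpha$ (see \cite{SZ}). Moreover, by Kunen's theorem (\cite{Kunen}, see also \cite{Gol1}), for every countably complete ultrafilter $Z$ on any set there are a finite, possibly empty, order $L$ and a map $q$, one-to-one on a member of $Z$, such that $q_\#Z=U^L$.

\subsection{Random extensions}\label{SR}

Let $\lambda$ be $0$ or an infinite cardinal. Let $\BB_\lambda$ be the measure algebra of the usual probability $\Pr$ on $\{0,1\}^\lambda$, and let $R\subseteq\BB_\lambda$ be generic over $V$. If $\lambda=0$, then $V[R]=V$. Names for real numbers are identified with random variables.

{\bf (R1)} The algebra $\BB_\lambda$ satisfies the countable chain condition, so cardinals are preserved. For every function $f\in V[R]$ from a set $I\in V$ into $V$, there is a sequence of functions $(F_l)_{l\in\N}\in V$ with $f(x)\in\{F_l(x):l\in\N\}$ for all $x\in I$.

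{\bf (R2)} (Solovay \cite{Sol71}, see also \cite[Chapter 22]{Jech}.) A countably complete ultrafilter $Z\in V$ on $I$ extends to a total probability $\widetilde Z$ in $V[R]$. It is determined by
\begin{equation}\label{eqSol}
\int_p\Bigl(\int_I\dot h\,d\widetilde Z\Bigr)d\Pr=\lim_{x\to Z}\int_p\dot h(x)\,d\Pr
\end{equation}
for $p\in\BB_\lambda$ and names $\dot h$ of functions $I\to[0,1]$. If $\lambda=\kappa$ is measurable, then $\cont=\kappa$ is real-valued measurable in $V[R]$.

{\bf (R3)} By \eqref{eqSol}, the operation $Z\mapsto\widetilde Z$ commutes with images under maps of $V$. The limit in \eqref{eqSol} is attained on a member of $Z$, by countable completeness. Hence a set is $\widetilde Z$-null if and only if it misses a member of $Z$. In particular, in $V[R]$ every countable intersection of members of $Z$ contains a member of $Z$.

\section{Solutions of {\bf (DP)} and {\bf (OP)} for all Baire measures}\label{S2}

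We first remove separability from the main result of \cite{Bachir}. The passage to convex combinations is a standard device for measurable potentials (see \cite{Kel84,Rigo}). Here it also preserves continuity.

\begin{theorem}\label{thmZFC}
Let $\mu$ and $\nu$ be Baire probability measures on completely regular Hausdorff spaces $X$ and $Y$, and let $c$ be bounded with the property $(H)$. Then {\bf (DP)} and {\bf (OP)} have solutions, and $v_{\max}{\bf (DP)}=v_{\min}{\bf (OP)}$.
\end{theorem}

\begin{proof}
Let $K$ be the convex set of admissible pairs which are bounded by $3\|c\|_\infty$ and $1$-Lipschitz for $\overline d_c$ and $\underline d_c$ respectively. As in \cite{Bachir}, an admissible pair $(\phi,\psi)$ can be replaced, without decreasing its value, by $((\phi^c)^{\bar c}+\inf\phi^c,\phi^c-\inf\phi^c)\in K$. So there is a maximizing sequence $(\phi_n,\psi_n)$ in $K$. By weak compactness in $L^2(\mu)\times L^2(\nu)$ and Mazur's lemma, we may assume that $\phi_n$ and $\psi_n$ converge a.e. The pair $(\liminf\phi_n,\liminf\psi_n)$ belongs to $K$, and it solves {\bf (DP)} by dominated convergence.

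The functional $N(f):=\inf\{\int\phi\,d\mu+\int\psi\,d\nu:\phi\oplus\psi\geq f\}$ is sublinear on $C_b(X\times Y)$. By the Hahn-Banach theorem there is a linear $\gamma\leq N$ with $\gamma(-c)=N(-c)$. Then $\gamma\in\Gamma(\mu,\nu)$ and $\gamma(c)=v_{\max}{\bf (DP)}$. The inequality $v_{\max}{\bf (DP)}\leq v_{\min}{\bf (OP)}$ is clear.
\end{proof}

\section{A duality gap between {\bf (DP)} and {\bf (KP)}}\label{S3}

We begin with an obstruction to the existence of plans, which is proved in ZFC. We then produce, by forcing, measures to which it applies.

\subsection{An obstruction}

Let $\kappa$ be a regular uncountable cardinal and let $A\subseteq\kappa$ be a set of infinite ordinals such that $\square_\alpha$ holds for every $\alpha\in A$. Put $\mathcal F:=\prod_{\alpha\in A}\alpha^+$. This set of functions is closed under $h\mapsto h+1$ and under countable suprema.

\begin{lemma}\label{lemsquare}
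Let $\gamma$ be a non-zero total measure on a set $\Omega$, and let $a:\Omega\to A$ be such that $a_\#\gamma$ is normal. Then there is no ordinal-valued function $\delta$ on $\Omega$ such that $\delta<a^+$ and such that, for every $h\in\mathcal F$, $\delta>h\circ a$ a.e.
\end{lemma}

\begin{proof}
Call a function with these two properties a \emph{bound}, and suppose that one exists. The pointwise minimum of countably many bounds is a bound.

There is a bound $\delta$ such that every bound $\delta'\leq\delta$ equals $\delta$ a.e. Otherwise, we could construct a non-increasing sequence of bounds $(\delta_\xi)_{\xi<\omega_1}$ such that all the sets $\{\delta_{\xi+1}<\delta_\xi\}$ have positive measure. Infinitely many of these measures exceed the same positive number. So some point would lie in infinitely many of the sets, giving an infinite decreasing sequence of ordinals. Fix such a minimal $\delta$. It is a.e.\ a limit ordinal, since subtracting $1$ at its successor values gives another bound.

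We claim that
\begin{equation}\label{eqcof}
\zeta<\delta\ \textnormal{ a.e.}\quad\Longrightarrow\quad\zeta\leq h\circ a\ \textnormal{ a.e., for some }h\in\mathcal F.
\end{equation}
Indeed, by taking a countable supremum we find $h\in\mathcal F$ which maximizes $\gamma(\zeta\leq h\circ a)$. On the set $\{\zeta>h\circ a\}$ we then have $\zeta>h'\circ a$ a.e., for every $h'\in\mathcal F$. Replacing $\delta$ by $\min(\zeta,\delta)$ on this set gives a bound, so the set is null.

Put $C(\omega):=C^{a(\omega)}_{\delta(\omega)}$. Call $h\in\mathcal F$ \emph{good} if its values are limit ordinals and $h\circ a$ is a.e.\ a limit point of $C$. Every $h_0\in\mathcal F$ lies below a good function. To see this, use \eqref{eqcof} to choose $h_{n+1}>h_n$ such that $h_{n+1}\circ a$ is a.e.\ at least the first element of $C$ above $h_n\circ a$, and take $\sup_nh_n$. Also, each member of a family $(h_\beta)_{\beta<\kappa}$ in $\mathcal F$ is a.e.\ smaller than the function $\alpha\mapsto\sup_{\beta<\alpha}(h_\beta(\alpha)+1)$, which belongs to $\mathcal F$. We can therefore construct good functions $(h_\xi)_{\xi<\kappa^+}$ such that $h_\xi\circ a<h_{\xi'}\circ a$ a.e.\ whenever $\xi<\xi'$.

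Let $o_\xi(\alpha)$ be the order type of $C^\alpha_{h_\xi(\alpha)}$. By coherence, $o_\xi\circ a$ is a.e.\ the order type of the part of $C$ below $h_\xi\circ a$. Hence, for $\xi<\xi'$,
$$o_\xi(\alpha)<o_{\xi'}(\alpha)<\alpha\qquad\textnormal{for $a_\#\gamma$-a.e.\ }\alpha.$$
By normality, $o_\xi$ takes countably many values outside a null set. Let $v_\xi<\kappa$ be the least value that it takes with positive measure. Then $\xi\mapsto v_\xi$ is a strictly increasing map from $\kappa^+$ into $\kappa$, a contradiction.
\end{proof}

\begin{definition}\label{deftwin}
Let $I$ be a set, $a:I\to A$ a map, and $b_x\in\{0,1\}^{a(x)^+}$ for $x\in I$. Assume that $x\mapsto(a(x),b_x)$ is one-to-one. Two total probabilities $\mu_0,\mu_1$ on $I$ are \emph{twins} if:

$(i)$ $a_\#\mu_0=a_\#\mu_1$, and this measure is normal;

$(ii)$ for every $h\in\mathcal F$ there is a function $u$ on $A$ such that $b_x|h(a(x))=u(a(x))$ for $(\mu_0+\mu_1)$-a.e.\ $x$.
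\end{definition}

\begin{lemma}\label{lemtwin}
If $\mu_0,\mu_1$ are twins and $\gamma$ is a total probability on $I\times I$ with marginals $\mu_0,\mu_1$, then $\Omega:=\{(x,y):a(x)=a(y),\ x\neq y\}$ is $\gamma$-null.
\end{lemma}

\begin{proof}
For $(x,y)\in\Omega$, let $\delta(x,y)<a(x)^+$ be the first place where $b_x$ and $b_y$ differ. By $(ii)$, applied to $h+1$, we have $\delta(x,y)>h(a(x))$ a.e.\ on $\Omega$, for each $h\in\mathcal F$. The image of $\gamma|\Omega$ under $(x,y)\mapsto a(x)$ is at most $a_\#\mu_0$, so it is normal. Lemma~\ref{lemsquare} gives $\gamma|\Omega=0$.
\end{proof}

\subsection{Construction of singular twins}

\begin{proposition}\label{propforce}
Assume GCH. Let $\kappa$ be measurable, and assume $\square_\alpha$ for every infinite cardinal $\alpha<\kappa$. Then there is a generic extension $V[G]$ in which $\kappa$ is measurable and a set $I\subseteq\kappa\times\kappa$ carries two distinct $\kappa$-complete ultrafilters which are twins.
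\end{proposition}

\begin{proof}
{\it Step 1: the forcing.} Let $\Add(\alpha^+,\theta)$ be the set of partial functions from $\theta\times\alpha^+$ to $\{0,1\}$ of size at most $\alpha$, ordered by extension. A condition of $\PP$ is a function $p$, defined on a set of inaccessible cardinals below $\kappa$, with values $p(\alpha)=(\theta_\alpha,q_\alpha)$, such that:
\begin{itemize}
\item $\alpha<\theta_\alpha<\kappa$ and $q_\alpha\in\Add(\alpha^+,\theta_\alpha)$;
\item $\theta_\alpha<\beta$ whenever $\alpha<\beta$ are in $\operatorname{dom}p$;
\item $\operatorname{dom}p\cap\beta$ is bounded in $\beta$ for every inaccessible $\beta\leq\kappa$.
\end{itemize}
A condition is strengthened by enlarging its domain and extending the $q_\alpha$, while keeping the $\theta_\alpha$. Note that $\PP\subseteq V_\kappa$. Below the condition $\{(\alpha,(\theta,\emptyset))\}$, the forcing is the product
\begin{equation}\label{eqfactor}
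\PP_\alpha\times\Add(\alpha^+,\theta)\times\PP_{>\theta}.
\end{equation}
Here $\PP_\alpha\subseteq V_\alpha$ is defined like $\PP$ with $\alpha$ in place of $\kappa$, and $\PP_{>\theta}$ consists of the conditions with domain above $\theta$. Decreasing sequences of length at most $\theta$ in $\PP_{>\theta}$ have lower bounds, obtained by taking unions.

Let $G\subseteq\PP$ be generic and let $A$ be the union of the domains of its members. For $\alpha\in A$, the filter $G$ gives an ordinal $\theta_\alpha$ and, by genericity, pairwise distinct sequences $b_{\alpha,\eta}\in\{0,1\}^{\alpha^+}$, $\eta<\theta_\alpha$. The last two factors of \eqref{eqfactor} add no sequences of ordinals of length $\alpha$, and the first has size at most $\alpha$. Hence $\alpha^+$ is preserved and $\square_\alpha$ holds in $V[G]$ for $\alpha\in A$. Put
$$I:=\{(\alpha,\eta):\alpha\in A,\ \eta<\theta_\alpha\},\qquad a(\alpha,\eta):=\alpha.$$

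{\it Step 2: generic filters over $M_2$ and $M_3$.} Fix a normal ultrafilter on $\kappa$ in $V$ and use the notation of (U3). Below $\{(\kappa,(\kappa_1,\emptyset))\}$ and $\{(\kappa,(\kappa_2,\emptyset))\}$ respectively, the orders $j_2(\PP)$ and $j_3(\PP)$ are
$$\PP\times\Add(\kappa^+,\kappa_1)\times T_2\qquad\textnormal{and}\qquad\PP\times\Add(\kappa^+,\kappa_2)\times T_3,$$
where $T_2=j_2(\PP)_{>\kappa_1}$ and $T_3=k(T_2)$. Since $M_2$ and $M_3$ are closed under $\kappa$-sequences, decreasing sequences in $V$ of length less than $\kappa^+$ in $T_2$ or in $\Add(\kappa^+,\kappa_2)$ have lower bounds. By GCH, $j_n(V_{\kappa+1})$ has cardinality $\kappa^+$ in $V$. So we can meet the relevant dense sets one at a time. This gives, \emph{in $V$}, an $M_2$-generic filter $J_2\subseteq T_2$ and an $M_3$-generic filter on $\Add(\kappa^+,\kappa_2)$.

For $e=0,1$, let $g^e$ be the latter filter with its value at $(\kappa_1+1,0)$ set equal to $e$. Both $g^0$ and $g^1$ are $M_3$-generic. They have the same row $b^*\in\{0,1\}^{\kappa^+}$ of index $\kappa_1$, and the same intersection $g$ with $\Add(\kappa^+,\kappa_1)$.

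The filter $g$ is $M_2$-generic. Indeed, a maximal antichain of $\Add(\kappa^+,\kappa_1)$ in $M_2$ has size at most $\kappa^+$ there, so it has rank less than $\kappa_1$. It is fixed by $k$. Hence it is maximal in $\Add(\kappa^+,\kappa_2)$ and meets $g^e$.

The filter $J_3\subseteq T_3$ generated by $k[J_2]$ is $M_3$-generic. Indeed, suppose that $O=j_3(F)(\kappa_0,\kappa_1,\kappa_2)$ is dense and open in $T_3$. In $M_2$, let $O^*$ be the intersection of those sets $j_2(F)(\kappa_0,\eta,\kappa_1)$, $\kappa_0<\eta<\kappa_1$, which are dense and open in $T_2$. By the closure of $T_2$ in $M_2$, the set $O^*$ is dense, so it meets $J_2$. Since $\kappa_1<\kappa_2=k(\kappa_1)$, we have $k(O^*)\subseteq O$.

The filter $G$ is generic over $M_2[g]\subseteq V$, so $G\times g$ is $M_2$-generic. It remains generic over $M_2[J_2]$, because $T_2$ adds no subset to the order $\PP\times\Add(\kappa^+,\kappa_1)$, which has size $\kappa_1$ in $M_2$. Thus $G\times g\times J_2$ is $M_2$-generic. In the same way, $G\times g^e\times J_3$ is $M_3$-generic.

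{\it Step 3: the ultrafilters.} An elementary embedding lifts to generic extensions when it maps the first generic filter into the second (see \cite{Cummings}). Since $j_2$ fixes $\PP$ pointwise, and $k$ fixes $G$ and $g$ pointwise, we obtain liftings of $j_2$ and $k$, definable in $V[G]$:
$$V[G]\stackrel{j}{\longrightarrow}M_2[G\times g\times J_2]\stackrel{k_e}{\longrightarrow}M_3[G\times g^e\times J_3].$$
Define the $\kappa$-complete ultrafilters
$$U_e:=\{S\subseteq I:(\kappa,\kappa_1)\in k_e(j(S))\},\qquad e=0,1.$$
They are distinct, since $U_e$ contains $\{(\alpha,\eta):\eta+1<\theta_\alpha,\ b_{\alpha,\eta+1}(0)=e\}$. As $k_e(\kappa)=\kappa$, both $a_\#U_0$ and $a_\#U_1$ are equal to the normal ultrafilter $D:=\{S\subseteq\kappa:\kappa\in j(S)\}$. This proves $(i)$ of Definition~\ref{deftwin}, and that $\kappa$ is measurable in $V[G]$.

Let $h\in\mathcal F$ in $V[G]$. The ordinal $\xi:=j(h)(\kappa)$ is less than $\kappa^+$, so it is fixed by $k$. Hence $k_e(j(h))(\kappa)=\xi$ for both values of $e$. The sequence $b^*|\xi$ lies in $V$ and has size at most $\kappa$. It therefore belongs to $M_2$, and its rank is less than $\kappa_1$. By (U3), $b^*|\xi=j_3(u)(\kappa)$ for some $u\in V$. This says that
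$$\{(\alpha,\eta)\in I:b_{\alpha,\eta}|h(\alpha)=u(\alpha)\}\in U_0\cap U_1,$$
which is $(ii)$.
\end{proof}

We come to the main result of this section.

\begin{theorem}\label{thmgap}
Let $V[G]$ be the model of Proposition~\ref{propforce}, and let $R\subseteq\BB_\kappa$ be generic over $V[G]$. The following holds both in $V[G]$, where $\kappa$ is measurable, and in $V[G][R]$, where $\kappa=\cont$ is real-valued measurable.

Let $E$ be a Banach space of density at least $\kappa$, and let $0<\varepsilon\leq1/2$. There are Borel probability measures $\mu,\nu,\sigma$ on $E$, carried by the closed ball of radius $5$, and a Borel map $T:E\to E$ such that:

$(i)$ $\|T(v)-v\|\leq\varepsilon$ for all $v\in E$, and $T_\#\mu=T_\#\nu=\sigma$;

$(ii)$ $\Pi(\mu,\nu)\neq\emptyset$, and every $\gamma\in\Pi(\mu,\nu)$ is carried by $\{(v,w):\|v-w\|\geq1\}$.
\end{theorem}

\begin{proof}
In both models $I$ carries mutually singular twins $\mu_0,\mu_1$. In $V[G]$ we take $U_0,U_1$. In $V[G][R]$ we take $\widetilde U_0,\widetilde U_1$, and we check that they are twins. Cardinals and square sequences are preserved. By (R3), both measures have image $\widetilde D$ under $a$. This measure is normal: by (R1), a regressive function is covered by countably many regressive functions of $V[G]$, each of which is constant on a member of $D$. Again by (R1), every $h\in\mathcal F$ is dominated by some $h'\in\mathcal F\cap V[G]$. Condition $(ii)$ of Definition~\ref{deftwin} for $h'$ implies the same condition for $h$.

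By Riesz's lemma and transfinite induction, $E$ contains unit vectors $(e_\beta)_{\beta<\kappa}$ at mutual distances at least $1/2$. Fix an injection $\iota:I\to\kappa$ and put
$$\Phi(x):=4e_{a(x)}+\varepsilon e_{\iota(x)},\qquad x\in I.$$
If $a(x)\neq a(y)$, then $\|\Phi(x)-\Phi(y)\|\geq2-2\varepsilon\geq1$. If $a(x)=a(y)$ and $x\neq y$, then $\|\Phi(x)-\Phi(y)\|\geq\varepsilon/2$. So $\Phi$ is one-to-one, and all subsets of $\Phi(I)$ and of $\Phi(I)^2$ are closed.

Let $\mu:=\Phi_\#\mu_0$ and $\nu:=\Phi_\#\mu_1$. Let $T(\Phi(x)):=4e_{a(x)}$, and let $T$ be the identity outside $\Phi(I)$. Then $(i)$ holds with $\sigma:=T_\#\mu$, since $a_\#\mu_0=a_\#\mu_1$.

The elements of $\Pi(\mu,\nu)$ are exactly the images under $\Phi\times\Phi$ of the total probabilities on $I\times I$ with marginals $\mu_0,\mu_1$. Iterated integration gives one such probability. Each of them vanishes on the diagonal, because $\mu_0$ and $\mu_1$ are singular. By Lemma~\ref{lemtwin}, it vanishes on the whole set $\{a(x)=a(y)\}$. This proves $(ii)$.
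\end{proof}

\begin{corollary}\label{corgap}
For $\varepsilon<1/2$, the measures of Theorem~\ref{thmgap} have the following properties.

$(i)$ The formula {\bf (KR)} fails: $W_1(\mu,\nu)\geq1$, while $\int f\,d\mu-\int f\,d\nu\leq2\varepsilon$ for every $1$-Lipschitz function $f$.

$(ii)$ The triangle inequality fails: for $1\leq p\leq\infty$ we have $W_p(\mu,\sigma)\leq\varepsilon$, $W_p(\sigma,\nu)\leq\varepsilon$ and $W_p(\mu,\nu)\geq1$.

$(iii)$ Strassen's theorem (see \cite[Section 11.6]{Dudley}) fails: the Prokhorov distance between $\mu$ and $\nu$ is at most $2\varepsilon$, but no plan charges $\{\|v-w\|<1\}$.
\end{corollary}

\begin{proof}
Every map defined on $\Phi(I)$ is Borel, so $(\mathrm{id},T)_\#\mu$ and $(T,\mathrm{id})_\#\nu$ are transport plans. They move mass by at most $\varepsilon$, which gives all the upper bounds. The other assertions follow from Theorem~\ref{thmgap}$(ii)$.
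\end{proof}

\begin{remark}
For these measures, with the distance on the ball as cost, Theorem~\ref{thmZFC} gives $v_{\min}{\bf (OP)}=v_{\max}{\bf (DP)}\leq2\varepsilon$. So the finitely additive plans of \cite{Bachir} cannot be replaced by countably additive ones, even approximately. Our plans, like those of \cite{Bachir,Edwards}, integrate all bounded continuous functions on the product. We make no claim about couplings which are defined only on a smaller $\sigma$-algebra.
\end{remark}

\section{Duality between {\bf (DP)} and {\bf (KP)} in Solovay's model}\label{S4}

In this section $V=L[U]$, and we work in an extension $V[R]$ as in Section~\ref{SR}. The case $\lambda=0$ is allowed. For a finite linear order $L$, let $m_L$ be the extension of $U^L$ given by (R2). By (R3), these measures are compatible with restriction maps, and a set is $m_L$-null if and only if it misses some $[B]^L$ with $B\in U$. We need two further properties.

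\begin{lemma}\label{lemindep}
Let $L=L_1\cup L_2$ and $L_0=L_1\cap L_2$. Under $m_L$, the restrictions $z|L_1$ and $z|L_2$ are conditionally independent given $z|L_0$.
\end{lemma}

\begin{proof}
If $\lambda=0$, the measure is two-valued and there is nothing to prove. Let $\lambda$ be infinite. We argue in $V$, where ``a.e.'' refers to the powers of $U$.

First, if $F_1(z|L_1)=F_2(z|L_2)$ on $[B]^L$, then the common value depends only on $z|L_0$. Indeed, it does not change when a single coordinate outside $L_0$ is changed. By lowering these coordinates one at a time, from left to right, to their least possible values in $B$, we reach a point which depends only on $z|L_0$.

Let $\dot A_1$ name a subset of $[\kappa]^{L_1}$. For $y\in[\kappa]^{L_1}$, the Boolean value $\bv{y\in\dot A_1}$ is represented by a set
$$\bigl\{\omega\in\{0,1\}^\lambda:(\omega(\xi_l(y)))_{l\in\N}\in S_y\bigr\},$$
with distinct $\xi_l(y)<\lambda$ and a Borel set $S_y\subseteq\{0,1\}^\N$. Since $\cont<\kappa$ in $V$, the set $S_y$ is a.e.\ constant. Let $N$ be the set of $l$ for which $\xi_l(y)$ is a.e.\ a function of $y|L_0$. Consider the conditional probability of $\bv{y\in\dot A_1}$ given the coordinates $\xi_l(y)$, $l\in N$. For a.e.\ $y$ it depends only on $y|L_0$. So it defines a name $\dot h$ for a function $[\kappa]^{L_0}\to[0,1]$.

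Let $\dot A_2$ name a subset of $[\kappa]^{L_2}$ and let $p\in\BB_\lambda$. The event $p_z:=p\wedge\bv{z|L_2\in\dot A_2}$ depends on countably many coordinates, which are functions of $z|L_2$. By the first observation, for a.e.\ $z$ none of them is among the $\xi_l(z|L_1)$, $l\notin N$. For these $z$,
$$\Pr\bigl(p_z\wedge\bv{z|L_1\in\dot A_1}\bigr)=\int_{p_z}\dot h(z|L_0)\,d\Pr.$$
By \eqref{eqSol}, in $V[R]$ the conditional probability of $\{z|L_1\in A_1\}$ given $z|L_2$ is $h(z|L_0)$. This is the assertion.
\end{proof}

\begin{lemma}\label{lemlabel}
Let $\rho$ be a total measure on a set $I$, and let $\pi:I\to[\kappa]^L$ satisfy $\pi_\#\rho\ll m_L$. Then $I$ is, up to a null set, a countable disjoint union of sets $I'$ with the following property. There are a finite linear order $L'\supseteq L$ and an injection $q:I'\to[\kappa]^{L'}$ such that $q_\#(\rho|I')\ll m_{L'}$ and $q(x)|L=\pi(x)$ for all $x\in I'$.
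\end{lemma}

\begin{proof}
We may assume that $I$ is an ordinal and that $\rho$ has a name $\dot\rho$ which is forced to be a total probability. In $V$, the map $S\mapsto\int\dot\rho(S)\,d\Pr$ is a total probability, and its null sets are $\rho$-null. By CH in $V$, it is a countable combination of distinct countably complete ultrafilters, which have pairwise disjoint carriers. On the carrier of such an ultrafilter $Z$ we have $\rho\ll\widetilde Z$, by (R3).

After splitting $I$ further by (R1), we may therefore assume that $0\neq\rho\ll\widetilde Z$ and $\pi\in V$. The non-zero measure $\pi_\#\rho$ is absolutely continuous with respect to the extensions of both $\pi_\#Z$ and $U^L$. Hence $\pi_\#Z=U^L$. By (U4), there is a map $q\in V$, one-to-one on a member of $Z$, with $q_\#Z=U^{L'}$. By (U2), $\pi\circ q^{-1}$ is a.e.\ a restriction map. It remains to discard a null set.
\end{proof}

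\begin{theorem}\label{thmpos}
The following holds in $L[U]$ and in each of its extensions by a measure algebra $\BB_\lambda$. Let $X$ and $Y$ be complete metric spaces, let $\mu$ and $\nu$ be any Borel probability measures on them, and let $c$ be bounded with the property $(H)$. Then {\bf (DP)} has a solution and $v_{\max}{\bf (DP)}=v_{\min}{\bf (KP)}$.
\end{theorem}

\begin{proof}
A solution of {\bf (DP)} is given by Theorem~\ref{thmZFC}, and $v_{\max}{\bf (DP)}\leq v_{\min}{\bf (KP)}$ is clear. Adding $\overline d_c$ and $\underline d_c$ to the metrics preserves the topologies and completeness. So we may assume that $c$ is $1$-Lipschitz in each variable, and also that $0\leq c\leq M$. Fix $\varepsilon>0$. We construct a plan of cost at most $v_{\max}{\bf (DP)}+3\varepsilon$. Objects attached to $Y$ carry a prime.

\vskip2mm
{\it Step 1: cells.} Call a partition of $X$ into cells \emph{tame} if $X$ is a countable disjoint union of Borel sets $X_l$, each of which is a union of cells relatively open in $X_l$. Every union of cells is then Borel, and the common refinement of two tame partitions is tame. By Stone's theorem, the cover of $X$ by open balls of a given radius has an open refinement $\bigcup_{l\in\N}\mathcal V_l$ with each family $\mathcal V_l$ disjoint. Removing from the members of $\mathcal V_l$ the points covered by earlier families gives a tame partition.

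Hence there are tame partitions $\mathcal P_n$, $n\geq0$, into nonempty cells of diameter at most $2^{-n}\varepsilon$, each refining the previous one. The measure $\mu$ induces total probabilities $\mu_n$ on the sets $\mathcal P_n$. We define $\mathcal P'_n$ and $\nu_n$ in the same way.

\vskip2mm
{\it Step 2: labels.} Apply Lemma~\ref{lemlabel} to $\mu_0$ with $L=\emptyset$, then to the cells of $\mathcal P_1$ lying over each of the resulting pieces, and so on. We obtain a countable forest $S=\bigcup_nS_n$. To each $s\in S_n$ are attached a set $I_s\subseteq\mathcal P_n$, a finite order $L_s$ and an injection $q_s:I_s\to[\kappa]^{L_s}$, with these properties:
\begin{itemize}
\item the sets $I_s$, $s\in S_n$, are disjoint and cover $\mathcal P_n$ up to a null set;
\item $(q_s)_\#(\mu_n|I_s)=f_sm_{L_s}$, where the density $f_s$ vanishes outside the range of $q_s$;
\item if $r$ is a child of $s$, then $L_s\subseteq L_r$, and each $P\in I_r$ lies in a cell of $I_s$ with label $q_r(P)|L_s$.
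\end{itemize}
It follows that
\begin{equation}\label{eqmart}
\sum_{r\textnormal{ child of }s}\mathbb E_{m_{L_r}}\bigl(f_r\bigm|z|L_s\bigr)=f_s\qquad m_{L_s}\textnormal{-a.e.}
\end{equation}

For an infinite branch $t$ of $S$, put $L_t:=\bigcup_{s\in t}L_s$. Almost every $x\in X$ determines a branch $t(x)$. Let $\theta$ be the law of $t(x)$ on the Polish space of branches. The labels of the cells containing $x$ fit together into a strictly increasing map $L_{t(x)}\to\kappa$, so $L_{t(x)}$ is well-ordered. The set of branches for which $L_t$ is not well-ordered is analytic, hence $\theta$-measurable, and it contains no $t(x)$. Therefore
\begin{equation}\label{eqwo}
L_t\textnormal{ is well-ordered for $\theta$-a.e.\ }t.
\end{equation}
The same holds for $Y$.

\vskip2mm
{\it Step 3: the coarsest scale.} A \emph{pattern} $\tau$ consists of $s\in S_0$, $s'\in S'_0$ and a linear order $L_\tau$ which is the union of a copy of $L_s$ and a copy of $L'_{s'}$, possibly overlapping. Up to isomorphism there are countably many patterns. Let $\Omega_0$ be the disjoint union of the spaces $([\kappa]^{L_\tau},m_{L_\tau})$, and let $\Omega_0^+$ be its part where $f_s(z|L_s)>0$ and $f'_{s'}(z|L'_{s'})>0$. A point of $\Omega_0^+$ determines a pair of cells $(P,P')$, and we put $c_0:=\inf_{P\times P'}c$.

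Let $\mathcal G$ be the convex set of probability densities on $\Omega_0^+$. For $g\in\mathcal G$, the laws of $P$ and $P'$ have densities $g^1\in L^1(\mu_0)$ and $g^2\in L^1(\nu_0)$. We apply the minimax theorem \cite{Fan} to $\mathcal G$ and to the product of the weak$^*$-compact balls of radius $M$ in $L^\infty(\mu_0)$ and $L^\infty(\nu_0)$. It gives
\begin{multline}\label{eqminimax}
\inf_{g\in\mathcal G}\Bigl\{\int c_0g+M\|g^1-1\|_1+M\|g^2-1\|_1\Bigr\}\\
=\max_{\|u\|_\infty,\|v\|_\infty\leq M}\Bigl\{\int u\,d\mu_0+\int v\,d\nu_0+\operatorname*{ess\,inf}_{\Omega_0^+}(c_0-u\oplus v)\Bigr\}.
\end{multline}

We claim that the right side is at most $v_{\max}{\bf (DP)}$. After adding a constant to $u$, it suffices to consider bounded $u,v$ with $u\oplus v\leq c_0$ a.e.\ on $\Omega_0^+$. By (R3), there is $B\in U$ such that this inequality holds at every point of $\Omega^+_0$ whose coordinates lie in $B$. Let $X_0$ be the union of the cells $P\in I_s$, $s\in S_0$, with $q_s(P)\in[B]^{L_s}$ and $f_s(q_s(P))>0$. Define $Y_0$ likewise. These are Borel sets of full measure. Any two labels interlace according to some pattern. So, regarding $u$ and $v$ as Borel functions on $X$ and $Y$, we have $u\oplus v\leq c$ on the whole of $X_0\times Y_0$. Put $\phi(x):=\inf_{y\in Y_0}\{c(x,y)-v(y)\}$. The pair $(\phi,\phi^c)$ is admissible for {\bf (DP)}, with $\phi\geq u$ on $X_0$ and $\phi^c\geq v$ on $Y_0$. The claim follows.

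Choose $g\in\mathcal G$ for which the expression on the left of \eqref{eqminimax} is at most $v_{\max}{\bf (DP)}+\varepsilon$. Multiply $g$ by $\min(1,1/g^1)\min(1,1/g^2)$. The marginals are now dominated by $\mu_0$ and $\nu_0$, and the lost mass $\eta$ is at most $\|g^1-1\|_1+\|g^2-1\|_1$. Suppose that $\eta>0$, and let $\hat f_s\leq f_s$ and $\hat f'_{s'}\leq f'_{s'}$ be the densities of the missing parts of the marginals. For each $(s,s')$, add the density $\hat f_s\hat f'_{s'}/\eta$ on the pattern which places $L_s$ entirely below $L'_{s'}$. By Lemma~\ref{lemindep} with $L_0=\emptyset$, this restores the marginals exactly, and it costs at most $M\eta$. We have obtained a density $g=(g_\tau)_\tau\in\mathcal G$ such that
\begin{equation}\label{eqlevel0}
g^1=1,\qquad g^2=1,\qquad\int c_0g\leq v_{\max}{\bf (DP)}+\varepsilon.
\end{equation}

\vskip2mm
{\it Step 4: the finer scales.} Let $\tau$ be a pattern over $(s,s')$, and let $r\in S$ and $r'\in S'$ be nodes with roots $s$ and $s'$. We extend $L_\tau$ to a linear order $L(\tau,r,r')=L_r\cup L'_{r'}$, with no further overlap, as follows. Immediately after each $\ell\in L_\tau$, insert first the points of $L_r\setminus L_s$ whose greatest predecessor in $L_s$ is $\ell$, and then the points of $L'_{r'}\setminus L'_{s'}$ whose greatest predecessor in $L'_{s'}$ is $\ell$. Each group keeps its own order. Points without such a predecessor are placed at the beginning in the same manner.

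These orders increase with $r$ and $r'$. Along two branches $t,t'$, their union $L(\tau,t,t')$ is a linear order covered by $L_t$ and $L'_{t'}$. So it is well-ordered whenever these two are.

On $[\kappa]^{L(\tau,r,r')}$, consider the measure whose density with respect to $m_{L(\tau,r,r')}$ is
\begin{equation}\label{eqglue}
g_\tau(z|L_\tau)\,\frac{f_r(z|L_r)}{f_s(z|L_s)}\,\frac{f'_{r'}(z|L'_{r'})}{f'_{s'}(z|L'_{s'})},
\end{equation}
taken to be $0$ where a denominator vanishes. Suppose that $r'$ has a parent $w'$. Apply Lemma~\ref{lemindep} to $L'_{r'}$ and $L_r\cup L'_{w'}$, whose intersection is $L'_{w'}$, and use \eqref{eqmart}. We find that projecting \eqref{eqglue} onto $L(\tau,r,w')$ and summing over the children $r'$ of $w'$ gives \eqref{eqglue} for $(\tau,r,w')$. The same holds in the variable $r$. Next, take $r'=s'$ and apply Lemma~\ref{lemindep} to $L_\tau$ and $L_r$, whose intersection is $L_s$. Since $g^1=1$, projecting \eqref{eqglue} onto $L_r$ and summing over all patterns with first node $s$ gives $f_r$. The same holds for $Y$.

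Let $\Omega_n$ be the disjoint union of the sets $[\kappa]^{L(\tau,r,r')}$ with $r\in S_n$ and $r'\in S'_n$, equipped with the measures \eqref{eqglue}. We have shown that $\Omega_n$ is a probability space and that the restriction maps $\Omega_{n+1}\to\Omega_n$ preserve the measures. Almost every point of $\Omega_n$ determines a pair of cells. The laws $\gamma_n$ of these pairs are total probabilities on $\mathcal P_n\times\mathcal P'_n$. They form a projective system, and $\gamma_n$ has marginals $\mu_n$ and $\nu_n$.

\vskip2mm
{\it Step 5: countable additivity.} Let $\Omega$ be the set of all decreasing sequences $(P_n\times P'_n)_{n\geq0}$ with $P_n\in\mathcal P_n$ and $P'_n\in\mathcal P'_n$. The $\gamma_n$ define a finitely additive probability on the algebra of cylinders of $\Omega$. Suppose that it is not countably additive. Then there are $\beta>0$ and sets $C_n\subseteq\mathcal P_n\times\mathcal P'_n$, with $\gamma_n(C_n)\geq\beta$, whose cylinders decrease to the empty set.

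The $C_n$ are the levels of a forest without infinite branch, which therefore has an ordinal rank function. Define $o_n$ on $\Omega_n$ as the successor of the rank of the associated pair of cells if this pair is in $C_n$, and as $0$ otherwise. Almost everywhere on $\Omega_{n+1}$, the inequality $o_{n+1}>0$ implies $o_{n+1}<o_n$.

By (R1), there are countable partitions $\mathcal Q_n$ of $\Omega_n$, each refining the preimage of the previous one, with the following property. Each piece lies in a single summand $[\kappa]^{L(\tau,r,r')}$ and in one of the sets $\{o_n>0\}$, $\{o_n=0\}$, and on it $o_n$ agrees with a function belonging to $V$. Since these partitions are countable, Kolmogorov's theorem provides a random sequence of pieces $Q_n\in\mathcal Q_n$, distributed according to their measures, with $Q_{n+1}$ projecting into $Q_n$.

This sequence determines a pattern $\tau$ and branches $t,t'$, whose laws are $\theta$ and $\theta'$. Almost surely, all the $Q_n$ have positive measure and, by \eqref{eqwo}, $L(\tau,t,t')$ is well-ordered. With probability at least $\beta$, we have $o_n>0$ on $Q_n$ for every $n$. Fix a sequence with all these properties. Write $Q_n\subseteq[\kappa]^{\Lambda_n}$, and let $F_n\in V$ be an ordinal-valued function agreeing with $o_n$ on $Q_n$. The set
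$$\{z\in[\kappa]^{\Lambda_{n+1}}:F_{n+1}(z)<F_n(z|\Lambda_n)\}$$
belongs to $V$ and is not $m_{\Lambda_{n+1}}$-null. So it belongs to $U^{\Lambda_{n+1}}$. By (R3), there is a single $B\in U$ such that, for every $n$, this set contains $[B]^{\Lambda_{n+1}}$. As $\bigcup_n\Lambda_n=L(\tau,t,t')$ is a countable well-order, there is a strictly increasing map $z$ from it into $B$. The ordinals $F_n(z|\Lambda_n)$ then decrease strictly, a contradiction.

\vskip2mm
{\it Step 6: the plan.} By Step 5, the $\gamma_n$ extend to a probability on the $\sigma$-algebra generated by the cylinders of $\Omega$. Choose a point $x_P$ in each cell of $X$ and a point $y_{P'}$ in each cell of $Y$. By completeness, the measurable maps $(x_{P_n},y_{P'_n})$ from $\Omega$ to the metric space $X\times Y$ converge uniformly. Their limit is measurable for the Borel $\sigma$-algebra of $X\times Y$. Let $\gamma$ be its law.

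For every bounded Lipschitz function $f$ on $X$,
$$\int f(x)\,d\gamma=\lim_n\int f(x_P)\,d\mu_n(P)=\int f\,d\mu,$$
and similarly for $Y$. Hence $\gamma\in\Pi(\mu,\nu)$. The limit point lies in the closure of $P_0\times P'_0$, where $c\leq c_0+2\varepsilon$. By \eqref{eqlevel0}, $\int c\,d\gamma\leq v_{\max}{\bf (DP)}+3\varepsilon$.
\end{proof}

\begin{corollary}\label{corpos}
In the models of Theorem~\ref{thmpos}, {\bf (KR)} holds on every complete metric space.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thmpos} to the distance on a closed ball $F$ carrying both measures. If $\phi\oplus\psi\leq d$ on $F\times F$, then $f(x):=\inf_{y\in F}\{d(x,y)-\psi(y)\}$ is $1$-Lipschitz on the whole space, with $\phi\leq f$ and $\psi\leq-f$ on $F$. So $W_1(\mu,\nu)$ is at most the right side of {\bf (KR)}. The other inequality is clear.
\end{proof}

\section{Independence of the Kantorovich-Rubinstein theorem}\label{S5}

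We now put the two preceding sections together.

\begin{theorem}\label{thmind}
The following theories are equiconsistent.

$(i)$ ZFC $+$ there is a measurable cardinal.

$(ii)$ ZFC $+$ {\bf (KR)} fails on some metric space.

$(iii)$ ZFC $+$ $\cont$ is real-valued measurable $+$ {\bf (KR)} fails on every Banach space of density at least $\cont$, in particular on $\ell^\infty$.

$(iv)$ ZFC $+$ $\cont$ is real-valued measurable $+$ {\bf (KR)} holds on every complete metric space.

$(v)$ ZFC $+$ there is a measurable cardinal $+$ {\bf (KR)} fails for two two-valued measures on a Hilbert space.

$(vi)$ ZFC $+$ there is a measurable cardinal $+$ {\bf (KR)} holds on every complete metric space.
\end{theorem}

\begin{proof}
Given a measurable cardinal, pass to $L[U]$. By (U4), the hypotheses of Proposition~\ref{propforce} hold there. Theorem~\ref{thmgap} and Corollary~\ref{corgap} give $(v)$ in $V[G]$ and $(iii)$ in $V[G][R]$, and hence also $(ii)$. Corollary~\ref{corpos} gives $(vi)$ for $\lambda=0$ and $(iv)$ for $\lambda=\kappa$.

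Conversely, {\bf (KR)} holds for separable measures \cite[Theorem 11.8.2]{Dudley}, so $(ii)$ implies that there is a non-separable one. Thus each of the theories $(ii)$--$(vi)$ gives a total probability vanishing on points, and therefore an inner model with a measurable cardinal (Section~\ref{S1}, items 1 and 2).
\end{proof}

\vskip2mm
\paragraph{\bf An example without forcing.} With a larger cardinal, Lemma~\ref{lemtwin} gives a duality gap directly. The hypotheses below hold in the canonical inner models for a cardinal $\kappa$ which is $(\kappa+2)$-strong (see \cite{SZ}).

\begin{example}
Let $j:V\to N$ be an elementary embedding into a transitive class, with critical point $\kappa$ and $V_{\kappa+2}\subseteq N$. Assume $2^\kappa=\kappa^+$, and $\square_\alpha$ for all infinite cardinals $\alpha<\kappa$. Then {\bf (KR)} fails on a metric space whose only non-zero distances are $1$ and $2$.
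\end{example}

\begin{proof}
There are only $\kappa^+$ functions $F:\kappa\to V_\kappa$. So some $b^*\in\{0,1\}^{\kappa^+}$ is not of the form $j(F)(\kappa)$. It belongs to $N$, being coded by an element of $V_{\kappa+2}$. Let $I$ be the set of pairs $x=(a(x),b_x)$, where $a(x)<\kappa$ is an infinite cardinal and $b_x\in\{0,1\}^{a(x)^+}$. Put $Z:=\{S\subseteq I:(\kappa,b^*)\in j(S)\}$.

The ultrafilter $a_\#Z$ is normal. Every proper initial segment of $b^*$ is coded by a set $B\subseteq\kappa$, so it equals $j(u)(\kappa)$, where $u(\alpha)$ is the sequence coded by $B\cap\alpha$. Hence $Z$ is a twin of itself. Every $S\in Z$ contains two distinct points with the same first coordinate. Otherwise $S$ would be contained in the graph of some $F$, and $b^*=j(F)(\kappa)$.

On $I\times\{0,1\}$, let the distance between $(x,0)$ and $(y,1)$ be $1$ if $a(x)=a(y)$ and $x\neq y$. Let all other non-zero distances be $2$. Let $\mu$ and $\nu$ be the copies of $Z$ on the two levels. Lemma~\ref{lemtwin} gives $W_1(\mu,\nu)=2$. On the other hand, a $1$-Lipschitz function is constant on $S\times\{0\}$ and on $S\times\{1\}$ for some $S\in Z$, and these two sets are at distance $1$. So the right side of {\bf (KR)} is at most $1$.
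\end{proof}

\end{document}
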